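# On the power of center-outward rank tests of independence for ill-conditioned Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Center-outward ranks give distribution-free tests of independence that, for fixed marginals, have power against root-$n$ alternatives. We determine how far this extends to ill-conditioned marginals. Let $X\in\mathbb R^d$, with $d\ge2$ fixed, and a scalar $Y$ be jointly Gaussian with multiple correlation $\rho$, and let $\operatorname{Cov}(X)$ have condition number at most $\kappa$. For ranks on an i.i.d. Gaussian grid, the worst-case detection boundary is $\rho^2=1/N_d$ up to factors $n^{o(1)}$, where
$$N_2=n\min\{1,n^2/\sqrt\kappa\},\qquad N_d=n\min\{1,n^{4/(d-1)}/\kappa\}\quad(d\ge3).$$
The lower bound covers every test based on these ranks, and for $d\ge3$ rank distance covariance attains it. For $d=2$ the lower bound holds for every grid. For $d\ge3$ we prove a weaker polynomial bound for every grid.

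## 1 Introduction

The power of a univariate rank test of independence depends on the copula alone. Multivariate ranks can make the size of a test free of the marginals, but its power still depends on them. This paper measures that dependence for Gaussian data.

### 1.1 Ranks and within-group correlation

Center-outward ranks (Chernozhukov et al., 2017; Hallin et al., 2021) come from an optimal assignment of the sample to a grid. Deb and Sen (2023) and Shi, Drton and Han (2022) combined them with distance covariance. Shi, Hallin, Drton and Han (2022), henceforth SHDH, built a general class of such tests and proved that they have nontrivial power in root-$n$ neighborhoods of a fixed null distribution.

Example 5.3 of SHDH is a Gaussian simulation with a within-group correlation $\tau$. For large $\tau$, the rank tests clearly beat ordinary distance covariance. The covariance matrix of the first vector has eigenvalues $1+\tau,1,\dots,1,1-\tau$, and its smallest principal component carries the fraction $(1+\tau)/2$ of the squared multiple correlation. The dependence thus sits in a direction of small variance. We ask how small that variance can be before ranks miss it.

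### 1.2 Earlier work

The efficiency results of Deb, Bhattacharya and Sen (2021) and Shi, Drton, Hallin and Han (2021) also fix the marginals. The former support the Gaussian reference distribution used below. Rates for empirical transport maps (Ghosal and Sen, 2022; Manole et al., 2024) bound the error of the ranks from above, and so do not limit what a test can extract from them.

Hallin and Mordant (2021) compare grids by simulation, and Ghosh et al. (2026) explain a loss of power of two-sample rank tests in high dimension. Carlier, Galichon and Santambrogio (2010) study transport under degenerating anisotropic costs. We know of no earlier detection boundary for multivariate ranks in terms of conditioning.

### 1.3 Contribution of this paper

Table 1 specializes our results to a fixed correlation. For $d\ge3$, ranks reduce the cost of ill-conditioning from nearly $\kappa$ observations or more to $\kappa^{(d-1)/(d+3)}$. On a Gaussian grid, no choice of kernel, score or test statistic lowers that exponent. In the plane the optimal exponent is $1/6$, and no choice of grid lowers it either.

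**Table 1.** Worst-case sample size needed to detect a fixed $\rho\le1/2$, up to factors $\kappa^{o(1)}$.

| Procedure | $d=2$ | $d\ge3$ |
|---|---|---|
| Best rank test, Gaussian grid | $\kappa^{1/6}$ | $\kappa^{(d-1)/(d+3)}$ |
| Any rank test, any grid | $\ge\kappa^{1/6}$ | $\ge\kappa^{(d-1)/(3d-1)}$ |
| Rank distance covariance, Gaussian grid | $\le\kappa^{1/5}$ | $\kappa^{(d-1)/(d+3)}$ |
| Ordinary distance covariance | $\ge\kappa$ | $\ge\kappa$ |

The lower bounds rest on the fact that the samples with given ranks form a convex cone. This reduces the information in the entire rank vector to the stability of single matches in dimension $d-1$, which we control through Monge–Ampère regularity. The upper bound for rank distance covariance rests on a distribution-free resampling inequality.

**Outline of the paper.** Section 2 defines the tests and alternatives. Section 3 bounds the information carried by ranks, and Section 4 states the results on power. The appendix contains the proofs.

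**Notation.** Throughout, $d\ge2$ and $\alpha\in(0,1)$ are fixed, and $k=d-1$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a ball, $B_r=B(0,r)$, and $\gamma$ for the standard Gaussian measure in any dimension. Positive constants $c,C$ do not depend on $n,\kappa,\rho$. "Whp" means with probability tending to one.

## 2 Center-outward ranks and Gaussian alternatives

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, with absolutely continuous marginals.

**Definition 2.1 (Ranks).** A *grid* consists of distinct points $u_1,\dots,u_n\in\mathbb R^d$. A *Gaussian grid* is an i.i.d. $N(0,I_d)$ sample independent of the data. The rank vector $R$ is the a.s. unique permutation maximizing $\sum_i\langle X_i,u_{R_i}\rangle$. We put $U_i=u_{R_i}$.

**Definition 2.2 (Rank tests).** A *rank test* is any test that depends only on the grid, $R$ and $Y_1,\dots,Y_n$. For a random grid, level and power are averaged over the grid.

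Our lower bounds thus allow full use of the $Y_i$. The tests we construct use only the normal scores $\hat Y_i=\Phi^{-1}(\operatorname{rank}(Y_i)/(n+1))$ and are exactly distribution-free.

Let $\mathcal V_n^2$ be the squared sample distance covariance, in the V-statistic form of Székely, Rizzo and Bakirov (2007). The *rank distance covariance test* computes $\mathcal V_n^2$ from the pairs $(U_i,\hat Y_i)$. It rejects above the $1-\alpha$ quantile of the null law given the grid.

Let $\mathcal N(\kappa,\rho)$ be the class of Gaussian laws with multiple correlation $\rho\in[0,1)$ for which $\operatorname{Cov}(X)$ has condition number at most $\kappa$. Up to shifts and global rescalings, which leave ranks unchanged, these are the laws of
$$X=O\Lambda Z,\qquad Y=\rho\langle a,Z\rangle+\sqrt{1-\rho^2}\,\xi. \tag{2.1}$$
Here $(Z,\xi)$ is standard Gaussian, $O$ is orthogonal, $|a|=1$, and $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $1=\sigma_1\ge\dots\ge\sigma_d\ge\kappa^{-1/2}$.

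For a unit vector $e$ and $\epsilon=\kappa^{-1/2}$, let $P_{e,\kappa,\rho}\in\mathcal N(\kappa,\rho)$ be the law of
$$X=Z-(1-\epsilon)\langle e,Z\rangle e,\qquad Y=\rho\langle e,Z\rangle+\sqrt{1-\rho^2}\,\xi .$$

**Remark 2.1.** Given the grid, exchangeability makes $R$ uniform and independent of the sample listed in rank order. Listed in that order, $(Z_i,\xi_i)_{i\le n}$ is a standard Gaussian vector conditioned on a convex cone. Its covariance matrix is therefore at most the identity (Brascamp and Lieb, 1976). For a Gaussian grid, the same holds for $(U_1,\dots,U_n)$ given the data.

## 3 Information carried by the ranks

### 3.1 Upper bounds

Take $e$ as the last coordinate axis. Write $u_j=(v_j,w_j)$ and $Z_i=(x_i,z_i)$ in $\mathbb R^k\times\mathbb R$, and assume that the $v_j$ are distinct. For $\mathbf x\in(\mathbb R^k)^n$ and a permutation $\pi$, put $\Delta_\pi(\mathbf x)=\sum_l\langle x_l,v_l-v_{\pi(l)}\rangle$. Define
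$$\mathcal K=\{\mathbf x:\Delta_\pi(\mathbf x)\ge0\ \ \forall\pi\},\qquad \mathcal K_j(s)=\{\mathbf x:\Delta_\pi(\mathbf x)\ge s|v_{\pi(j)}-v_j|\ \ \forall\pi\}.$$
Thus $\mathcal K$ is the cone on which the identity is an optimal matching. Its subset $\mathcal K_j(s)$ consists of the configurations that stay in $\mathcal K$ under every move of $x_j$ by at most $s$. With the probability measure $\nu=n!\,\gamma|_{\mathcal K}$, set
$$G_j=\inf_{s>0}\frac1s\log\frac1{\nu(\mathcal K_j(s))},\qquad L_j=\max_{l\ne j}\frac{|w_l-w_j|}{|v_l-v_j|}.$$

**Proposition 3.1 (Information inequality).** For a fixed grid, the Kullback–Leibler divergence of the law of $(R,Y_1,\dots,Y_n)$ under $P_{e,\kappa,\rho}$ from its law under $P_{e,\kappa,0}$ is at most
$$\rho^2\min\Big\{2\epsilon^2\sum_jL_j^2G_j^2,\ \ \epsilon\sqrt{2\log(2n)}\sum_jL_jG_j\Big\}.$$

**Proposition 3.2 (Stability of single matches).**

(i) For every grid, $G_j\le\sqrt k\,n$.

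(ii) For a Gaussian grid, $k\ge2$ and any $\eta>0$, we have $\max_jG_j\le n^{1/k+\eta}$ whp.

### 3.2 Lower bounds

**Proposition 3.3 (Resampling).** Take any grid and any absolutely continuous law of $X$. If $X_1$ is replaced by an independent copy, its rank stays the same with probability at most $2/(n+1)$.

**Proposition 3.4.** Take a Gaussian grid and (2.1) with $O=I$. Then $\mathrm E[U_1Z_1^\top]$ is diagonal, and for $n\ge C$ its diagonal entries satisfy
$$r_j\ge c\min\{1,\sigma_jn^{2/k}\},\qquad j\le d.$$

## 4 Power of rank-based tests of independence

From now on $\kappa$ and $\rho$ may depend on $n$. Define
$$N_d=\begin{cases}n\min\{1,n^2/\sqrt\kappa\},&d=2,\\ n\min\{1,n^{4/(d-1)}/\kappa\},&d\ge3.\end{cases}$$

### 4.1 The detection boundary

**Theorem 4.1 (Gaussian grid).** Use a Gaussian grid and fix $\eta>0$.

(i) If $\rho^2N_d\le n^{-\eta}$, every level-$\alpha$ rank test has power at most $\alpha+o(1)$ against $P_{e,\kappa,\rho}$, for any $e$.

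(ii) There is a distribution-free level-$\alpha$ rank test, not depending on $\kappa,\rho,\eta$, whose power tends to one uniformly over $\mathcal N(\kappa,\rho)$ if $\rho^2N_d\ge n^\eta$. For $d\ge3$, the rank distance covariance test has this property.

**Corollary 4.1.** Use a Gaussian grid, fix $\rho\in(0,1)$ and $t>0$, and let $n=\lfloor\kappa^t\rfloor\to\infty$. Put $t_2=1/6$ and $t_d=(d-1)/(d+3)$ for $d\ge3$. The best worst-case power of a level-$\alpha$ rank test over $\mathcal N(\kappa,\rho)$ tends to $\alpha$ if $t<t_d$, and to one if $t>t_d$.

Two mechanisms produce these rates. For $d\ge3$ it suffices to add up $n$ weak correlations. For $d=2$ our test searches for the few pairs of grid points whose difference is almost parallel to $e$.

### 4.2 Arbitrary grids

**Theorem 4.2.** Fix $\eta>0$ and any sequence of grids. Suppose that $\rho^2N_2\le n^{-\eta}$ if $d=2$, and that $\rho^2n^{3+2/(d-1)}/\kappa\le n^{-\eta}$ if $d\ge3$. There are directions $e_n$, depending only on the grids, such that every level-$\alpha$ rank test has power at most $\alpha+o(1)$ against $P_{e_n,\kappa,\rho}$.

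In Theorem 4.1, the root-$n$ rate breaks down at $\kappa=n^{4/(d-1)}$. No grid of the kind used by SHDH postpones this for distance covariance. Let $\mathbf J$ be their Wilcoxon or normal score map on the unit ball.

**Theorem 4.3 (Loss of root-$n$ power).** Take grids in the open unit ball whose empirical laws converge weakly to the spherical uniform law, with $n^{-1}\sum_j|\mathbf J(u_j)|^2=O(1)$. Suppose that $\kappa/n^{4/(d-1)}\to\infty$. There are directions $e_n$ such that, for every fixed $\delta_0>0$, the distance covariance test based on $(\mathbf J(U_i),\hat Y_i)$ has power tending to $\alpha$ against $P_{e_n,\kappa,\delta_0/\sqrt n}$.

For fixed marginals, by contrast, Theorem 5.3 of SHDH gives limiting power arbitrarily close to one for large $\delta_0$.

### 4.3 Comparison with ordinary distance covariance

**Proposition 4.1.** Suppose that $\rho\le1/2$, $\kappa\to\infty$ and $n\rho^2\log\kappa/\kappa\to0$. Then $n\mathcal V_n^2$, computed from the raw data, has the same continuous limit law under $P_{e,\kappa,\rho}$ as under $P_{e,\kappa,0}$.

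In the family $P_{e,\kappa,\rho}$, ranking therefore saves a power of $\kappa$ in sample size. This is a rigorous counterpart to the advantage that SHDH observed numerically.

## 5 Conclusion

Conditioning has a polynomial effect on the power of center-outward rank tests. We have found the exact exponent for Gaussian grids in every dimension, and the optimal exponent over all grids in the plane. The lower bounds in Theorems 4.1 and 4.2 extend to vector-valued $Y$ by appending independent coordinates. The upper bounds are proved for scalar $Y$.

The results concern ranks of the data as recorded, as in SHDH. If one first whitens $X$ by its sample covariance, the power on a Gaussian grid no longer depends on $\operatorname{Cov}(X)$. Our bounds give the cost of omitting that step.

The optimal exponent over all grids for $d\ge3$ remains open, as does the boundary when both vectors are ill-conditioned.

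## Appendix A: Proofs

### A.1 Proofs for Section 3

#### A.1.1 Proof of Proposition 3.1

For $z\in\mathbb R^n$, let
$$f(z)=n!\,\gamma\Big\{\mathbf x:\ \Delta_\pi(\mathbf x)+\epsilon\sum_lz_l(w_l-w_{\pi(l)})\ge0\ \ \forall\pi\Big\}.$$
This is the density, relative to $\gamma$, of the $z_i$ listed in rank order. The constraints are linear in $(\mathbf x,z)$, so $f$ is log-concave (Prékopa, 1973). It is positive, since large multiples of $(v_l)_l$ satisfy the nontrivial constraints strictly. Also $f(0)=1$. Hence there is $b\in\mathbb R^n$ with
$$\log f(z)\le\langle b,z\rangle\quad\text{for all }z .$$

If some $L_j=0$, all $w_l$ coincide and we may take $b=0$. Otherwise, let $z$ have the single nonzero entry $z_j=\pm s/(\epsilon L_j)$. Every point of $\mathcal K_j(s)$ then satisfies the constraints, so $\log\nu(\mathcal K_j(s))\le-s|b_j|/(\epsilon L_j)$. Thus $|b_j|\le\epsilon L_jG_j$.

Put $D=\int f\log f\,d\gamma$ and $m=\int zf\,d\gamma$, so that $D\le\langle b,m\rangle$. The variational formula for entropy gives $|m|^2\le2D$, whence $D\le2|b|^2$. Moreover $|m_j|\le\mathrm E\max_i|z_i|\le\sqrt{2\log(2n)}$, whence $D\le\sqrt{2\log(2n)}\sum_j|b_j|$.

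By Remark 2.1, the divergence to be bounded is that of the law of $\rho z+\sqrt{1-\rho^2}\,\xi$ from $\gamma$, where $z\sim f\gamma$ and $\xi\sim\gamma$ are independent. It is at most $\rho^2D$ by entropy decay along the Ornstein–Uhlenbeck semigroup, a consequence of the logarithmic Sobolev inequality (Gross, 1975). ∎

#### A.1.2 Proof of Proposition 3.2(i)

Let $\varphi$ be convex, with subgradients $g_l$ at $v_l$, and suppose that
$$\varphi(v)\ge\varphi(v_j)+\langle g_j,v-v_j\rangle+|v-v_j|\quad\text{for all }v. \tag{A.1}$$
Summing the subgradient inequalities gives $\Delta_\pi(\mathbf g)\ge|v_{\pi(j)}-v_j|$. Hence $\mathcal K+s\mathbf g\subset\mathcal K_j(s)$, and
$$\nu(\mathcal K_j(s))\ge\mathrm E_\nu\exp\{-s\langle\mathbf g,\mathbf x\rangle-s^2|\mathbf g|^2/2\}.$$
Applying Jensen's inequality and letting $s\to0$ yields
$$G_j\le\mathrm E_\nu\sum_l|g_l||x_l|. \tag{A.2}$$
Take $\varphi(v)=|v-v_j|$ and $g_j=0$. The sum $\sum_l|x_l|$ does not depend on the labeling, so its mean is at most $n\sqrt k$. ∎

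#### A.1.3 Proof of Proposition 3.2(ii)

We adapt the compactness method of Caffarelli (1990) and De Philippis and Figalli (2015) to finite matchings. Goldman, Huesmann and Otto (2021) developed a related variational theory.

Call a finite set $\Gamma\subset\mathbb R^k\times\mathbb R^k$ *flat* if it is cyclically monotone, contains $(0,0)$, and satisfies $|x-v|\le1/20$ for all its pairs with $\min\{|x|,|v|\}\le1$. Call it *$\zeta$-uniform* if there is a weight $\omega>0$ such that, for every convex $Q\subset\bar B_1$, both $\omega\,\#\{(x,v)\in\Gamma:x\in Q\}$ and $\omega\,\#\{(x,v)\in\Gamma:v\in Q\}$ are within $\zeta$ of $\operatorname{vol}Q$.

**Lemma A.1.** There are $C_0\ge1$ and $\theta_0>0$, depending only on $k$, such that for each $\theta\in(0,\theta_0]$ some $\zeta>0$ has the following property. If $\Gamma$ is flat and $\zeta$-uniform, then
$$\{(Ax/\theta,\,A^{-1}v/\theta):(x,v)\in\Gamma\}$$
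is flat for some symmetric $A$ with $\det A=1$ and $\|A^{\pm1}\|\le C_0$.

*Proof.* We use the interior estimates of Pogorelov and Calabi (see Figalli, 2017, Chapter 3). Let $S$ be open and convex with $B_{1/5}\subset S\subset B_{1/3}$. An Alexandrov solution of $\det D^2\psi=1$ in $S$ that is constant on $\partial S$ is smooth in $S$. Its second and third derivatives on $\bar B_{1/8}$ are bounded in terms of $k$ alone.

Suppose that $\Gamma_m$ are counterexamples with $\zeta_m\to0$. Write $\Gamma_m\subset\partial\psi_m$, with $\psi_m\ge0$ convex and $\psi_m(0)=0$. For pairs with $|x|\le1$ we have $\psi_m(x)\le\langle x,v\rangle\le2$, and these points $x$ become dense in $B_1$. Along a subsequence, $\psi_m$ therefore converges locally uniformly on $B_1$ to a convex $\psi$.

Along a further subsequence, the weighted counting measures on the pairs with $\min\{|x|,|v|\}\le1$ converge weakly. Both marginals of the limit equal Lebesgue measure on $B_1$. On its support, $|x-v|\le1/20$, and $v\in\partial\psi(x)$ whenever $|x|<1$. It follows that every subgradient of $\psi$ at $x$ is within $1/20$ of $x$.

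Almost every $v$ is a subgradient at no more than one point. Comparing the two marginals thus gives $\operatorname{vol}\partial\psi(E)=\operatorname{vol}E$ for compact $E\subset B_{1/2}$. So $\det D^2\psi=1$ on $B_{1/2}$ in the Alexandrov sense.

Since $\big|\psi(x)-|x|^2/2\big|\le|x|/20$, the interior estimates apply to $S=\{\psi<1/32\}$. Put $A=D^2\psi(0)^{1/2}$. Then $\det A=1$ and $\|A^{\pm1}\|\le C_0$, and on $\bar B_{1/8}$,
$$|\nabla\psi(x)|\ge c|x|,\qquad|\nabla\psi(x)-A^2x|\le C|x|^2 .$$
For large $m$, all pairs of $\Gamma_m$ with $|x|\le1/8$ satisfy $|v-\nabla\psi(x)|\le\theta^2$.

Now take a pair with $|Ax|\le\theta$ or $|A^{-1}v|\le\theta$. For small $\theta_0$, flatness gives $|x|\le C_0\theta+1/20\le1/8$. The bounds above then give $|x|\le C\theta$, and so $|Ax-A^{-1}v|\le C\theta^2\le\theta/20$. The transformation preserves cyclical monotonicity, so the transformed set is flat, a contradiction. ∎

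We turn to the proposition, and may assume $\eta<1/(4k^2)$. Label the two Gaussian samples so that $x_l$ is matched to $v_l$. Given the grid, $\mathbf x\sim\nu$.

Let $p$ be the standard Gaussian density on $\mathbb R^k$. For fixed $t\in(0,1)$, the set $\mathcal D_t=\{np\ge n^t\}$ is a ball of radius $(1+o(1))\sqrt{2(1-t)\log n}$. At such radii, $p$ changes by a factor $n^{o(1)}$ over bounded distances. Whp, each sample has at most $n^{t+o(1)}$ points within distance 2 of the complement of $\mathcal D_t$.

**Step I: a coarse bound on the displacement.** Put $\delta=n^{-1/(10k^2)}$. We claim that whp
$$|x_i-v_i|\le\delta^{1/3}\quad\text{whenever $x_i$ or $v_i$ is within distance 1 of }\mathcal D_{1/k}. \tag{A.3}$$
We use an expansion argument of the kind known for the random assignment problem (Talagrand, 1995).

Partition $[-\log n,\log n]^k$, which whp contains all points, into $n^{0.1/k+o(1)}$ equal cubes of diameter at most $\delta$. For either sample, the chi-square statistic of the cube counts has mean at most the number of cubes. By the Markov and Cauchy–Schwarz inequalities, whp every union $E$ of cubes has a count within $(n\gamma(E))^{1/2}n^{0.05/k+o(1)}$ of $n\gamma(E)$.

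The relative error is thus at most $\delta^2$ once the count or its mean is at least $n_0=n^{0.35/k}$. In particular, each cube meeting $\mathcal D_{1/(2k)}$ holds at least $n^{0.4/k-o(1)}>n_0$ points of each sample.

By Gaussian isoperimetry, the $\delta$-neighborhood of $E$ has measure at least $\min\{(1+c\delta)\gamma(E),3/4\}$. Apply this to the cubes meeting a set $S$ of at least $n_0$ points of one sample. It shows that at least $\min\{(1+c\delta/2)\#S,\,2n/3\}$ points of the other sample lie within $3\delta$ of $S$.

Draw an arc $i\to l$ when $|x_i-v_l|\le3\delta$. Suppose that both $x_i$ and $v_i$ lie in $\mathcal D_{1/(2k)}$. Within $C\delta^{-1}\log n$ steps, $i$ reaches more than half of the indices and is reached from more than half. So $i$ lies on a directed cycle of length at most $C\delta^{-1}\log n$. Reassigning along this cycle cannot lower the sum of squared distances, which gives $|x_i-v_i|^2\le C\delta\log n$.

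It remains to exclude that $x_i$ is within distance 1 of $\mathcal D_{1/k}$ while $v_i\notin\mathcal D_{1/(2k)}$; the reverse case is symmetric. In that event $|v_i-x_i|\ge3$. The ball of radius $1/10$ around $x_i+(v_i-x_i)/|v_i-x_i|$ holds at least $n^{0.9/k-o(1)}$ sample points, more than there are grid points outside $\mathcal D_{1/(2k)}$. One of them, $x_l$, therefore has $|x_l-v_l|=o(1)$. Then
$$\langle x_l-x_i,v_l-v_i\rangle\le1.21-2.7+o(1)<0,$$
contradicting optimality. This proves (A.3).

**Step II: descent to the scale of single points.** By Chernoff's inequality and a union bound, whp every dyadic cube $Q\subset[-\log n,\log n]^k$ with $n\gamma(Q)\ge n^\eta$ holds $(1+o(1))n\gamma(Q)$ points of each sample, uniformly in $Q$. Let $\mathcal E$ be the intersection of this event with (A.3).

Work on $\mathcal E$ and fix $j$ with $v_j\in\mathcal D_{1/k}$. Put $h=(np(v_j))^{-1/k}\in[n^{-1/k},n^{-1/k^2}]$. Choose $\theta\le\theta_0$ with $C_0\le\theta^{-\eta}$, and set $\ell_s=\theta^s\delta^{1/4}$. Let $s^*$ be the largest integer $s$ with $\ell_s\ge n^{3\eta}h$. On $B(v_j,5\ell_0)$ we have $p=(1+o(1))p(v_j)$.

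We claim that for each $s\le s^*$ there is a matrix $M_s$, with $\det M_s=1$ and $\|M_s^{\pm1}\|\le C_0^s\le n^\eta$, such that
$$\Gamma_s=\big\{\big(M_s(x_l-x_j)/\ell_s,\ M_s^{-\top}(v_l-v_j)/\ell_s\big):l\le n\big\}$$
is flat and $o(1)$-uniform.

Uniformity holds for any such $M_s$, with weight $(h/\ell_s)^k$. Indeed, the preimages of $B_1$ lie in $B(v_j,2\ell_0)$, and dyadic cubes of side comparable to $n^\eta h$ have images of diameter $O(n^{-\eta})$. Flatness holds for $M_0=I$ by (A.3), and Lemma A.1 carries it from $s$ to $s+1$.

Let $\mathcal C_j$ be the convex set of positions to which $x_j$ can be moved without leaving $\mathcal K$. It depends only on the other points $\mathbf x_{-j}$. Let $\tilde x$ be a point of $\mathcal C_j$ in the coordinates of $\Gamma_{s^*}$. Monotonicity gives $\langle\tilde x,v\rangle\le\langle x,v\rangle\le2$ for all $(x,v)\in\Gamma_{s^*}$ with $|v|\le1$. By uniformity, one such $v$ has $\langle\tilde x,v\rangle\ge|\tilde x|/2$. Hence $|\tilde x|\le4$, and
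$$\operatorname{diam}\mathcal C_j\le Cn^{4\eta}h,\qquad\mathcal C_j\subset B(v_j,5\ell_0). \tag{A.4}$$

**Step III: grid points in $\mathcal D_{1/k}$.** Whp the grid is such that $\nu(\mathcal E)\ge3/4$. Under $\nu$, the vector $\mathbf x_{-j}$ has density $n!\,\gamma(\mathcal C_j)$ relative to $\gamma$. It is supported where the remaining $n-1$ matches are optimal, a set of Gaussian measure $1/(n-1)!$. Consequently
$$\nu\{\gamma(\mathcal C_j)\le1/(4n)\}\le1/4 .$$
With $\nu$-probability at least $1/2$, we thus have both (A.4) and $\operatorname{vol}\mathcal C_j\ge ch^k$.

The volume of a convex body is at most its inradius times its surface area, and the surface area is at most $C\operatorname{diam}^{k-1}$. So $\mathcal C_j$ then contains a ball of radius $2s$, where $s=cn^{-1/k-4k\eta}$. Shrink $\mathcal C_j$ by the factor $1/2$ about the center of this ball. Every point $x$ of the smaller set has $B(x,s)\subset\mathcal C_j$.

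Given $\mathbf x_{-j}$, the point $x_j$ has an almost constant density on $\mathcal C_j$, so it falls in the smaller set with probability at least $c$. Therefore $\nu(\mathcal K_j(s))\ge c$ and $G_j\le Cn^{1/k+4k\eta}$.

**Step IV: the remaining grid points.** For $v_j\notin\mathcal D_{1/k}$, take
$$\varphi(v)=\max\{0,\ |v-v_j|+\langle v_j,v-v_j\rangle\},\qquad g_j=v_j.$$
This satisfies (A.1), is $(1+|v_j|)$-Lipschitz, and vanishes near every $v$ with $|v|\le|v_j|-2$. Whp, at most $n^{1/k+o(1)}$ of the $g_l$ are nonzero, and all are $O(\sqrt{\log n})$. Since $\mathrm E\max_l|x_l|\le C\sqrt{\log n}$, (A.2) gives $G_j\le n^{1/k+o(1)}$.

All bounds hold simultaneously in $j$, and $\eta$ was arbitrarily small. ∎

#### A.1.4 Proof of Proposition 3.3

The tree structure used here is familiar from signature methods for the assignment problem (Balinski, 1985).

Take $n+1$ observations, and let $\pi_i$ be the optimal matching when observation $i$ is omitted. The sum of the $\pi_i$ is an $(n+1)\times n$ matrix with row sums $n$ and column sums $n+1$. It is optimal among nonnegative matrices with these margins. To see this, append a column of ones to a competitor. Birkhoff's theorem writes the result as a combination of permutation matrices, in which those omitting any given observation have total weight one.

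A cycle in the support of an optimal plan has zero alternating cost, which happens with probability zero. So the union of the $\pi_i$ is a forest on $2n+1$ vertices and has at most $2n$ edges. Each grid point has at least two neighbors, because any one of them can be omitted. Hence each has exactly two.

At most $n$ pairs $\{i,l\}$ therefore satisfy $\pi_i(l)=\pi_l(i)$. By exchangeability, a given pair does so with probability at most $n/\binom{n+1}2=2/(n+1)$. ∎

#### A.1.5 Proof of Proposition 3.4

Write $Z=Z_1$ and $U=U_1$, with superscripts for coordinates, and let $r_l=\mathrm E[U^lZ^l]$. For $\ell\in[0,1]^d$ and an independent standard Gaussian vector $W$, put $Z'^m=\sqrt{1-\ell_m^2}\,Z^m+\ell_mW^m$. Let $U'$ be the grid point assigned to the first observation when $Z'$ replaces $Z$.

**Lemma A.2.** For a fixed or Gaussian grid and $O=I$, we have $r_l\ge0$ and
$$\mathrm E|U'^l-U^l|\le2\sqrt{r_l/\sigma_l}\,\sum_m\ell_m\sqrt{\sigma_mr_m}.$$

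*Proof.* Given the grid and the other observations, $U=\nabla\Psi(\Lambda Z)$, where $\Psi(x)=\max_j\{\langle x,u_j\rangle+c_j\}$ for certain constants $c_j$. By dominated convergence, we may replace the maximum by its smooth log-sum-exp approximation.

Let $H=D^2\Psi(\Lambda Z)$, which is positive semidefinite. Gaussian integration by parts gives $r_l=\sigma_l\mathrm EH_{ll}$. Hence $\mathrm E|H_{lm}|\le\{r_lr_m/(\sigma_l\sigma_m)\}^{1/2}$.

Following Maurey and Pisier (Pisier, 1986), join $Z$ to $Z'$ by the path $Z^m(t)=\cos(t\vartheta_m)Z^m+\sin(t\vartheta_m)W^m$, where $\vartheta_m=\arcsin\ell_m\le2\ell_m$. At each time the position is standard Gaussian and independent of the velocity. Integrating along the path gives $\mathrm E|U'^l-U^l|\le\sum_m\vartheta_m\sigma_m\mathrm E|H_{lm}|$. ∎

Now let the grid be Gaussian, so that $r_l\le1$. Changing the sign of one coordinate in both sample and grid shows that $\mathrm E[UZ^\top]$ is diagonal.

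For a constant $K\le n$, choose $t\in(0,1]$ such that the numbers $\ell_m=\min\{1,t/\sqrt{\sigma_m}\}$ have product $K/n$. The conditional density of $Z'$ given $Z$, relative to $\gamma$, is at most $e^{|z'|^2/2}n/K$. Proposition 3.3 therefore gives
$$\mathrm P(U'=U)\le\mathrm P(|Z'|>M)+2e^{M^2/2}/K\le1/4$$
for suitable constants $M$ and $K$.

By Lemma A.2 and Markov's inequality, with probability at least $3/4$ we have $|U'^l-U^l|\le Ct\sqrt{r_l/\sigma_l}$ for all $l$. So with probability at least $1/2$, this deterministic box, centered at $U$, contains a second grid point. Given the grid, $U$ is uniform on it. A union bound yields, for each $j$,
$$\frac12\le n\prod_l\min\{1,Ct\sqrt{r_l/\sigma_l}\}\le Cn\,t\sqrt{r_j/\sigma_j}\prod_{l\ne j}\ell_l=CK\,\frac{t\sqrt{r_j/\sigma_j}}{\ell_j}.$$
Thus $r_j\ge c\min\{1,\sigma_j/t^2\}$. If $\sigma_j<t^2$, then $\ell_j=1$ and the other $k$ factors are at least $t$. In that case $t^k\le K/n$, and the claim follows. ∎

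### A.2 Proofs for Section 4

#### A.2.1 Proof of Theorems 4.1(i) and 4.2

If $n\rho^2\to0$, even the full data have divergence $-\frac n2\log(1-\rho^2)\to0$. We may therefore assume that the minimum in $N_d$ is attained by its second term.

Take either a fixed grid and a uniformly random $e$, or a Gaussian grid and a fixed $e$. In both cases the $v_j$ are a.s. distinct. A cap of radius $1/t$ on the unit sphere has measure $O(t^{-k})$, so $\mathrm P(L_j>t)\le Cnt^{-k}$. In particular, $\max_jL_j\le n^3$ whp. Integrating the tail up to $n^3$ and applying Markov's inequality shows that whp
$$\sum_jL_j\le n^2\log^2n\quad(k=1),\qquad\sum_jL_j^2\le n^{1+2/k}\log^2n\quad(k\ge2).$$
For fixed grids, choose $e_n$ satisfying these bounds.

Propositions 3.1 and 3.2 now bound the divergence, given the grid, as follows:

- by $\rho^2n^{3+o(1)}/\sqrt\kappa$ if $k=1$;
- by $\rho^2n^{3+2/k+o(1)}/\kappa$ if $k\ge2$;
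- whp by $\rho^2n^{1+4/k+\eta/2}/\kappa$ if $k\ge2$ and the grid is Gaussian.

Each bound tends to zero under the corresponding hypothesis. Pinsker's inequality completes the proof. ∎

#### A.2.2 Proof of Theorem 4.1(ii) and Corollary 4.1

The tests below are unchanged when data and grid undergo the same orthogonal transformation, so assume $O=I$. All estimates are uniform in the parameters. We use the bound
$$\sum_i(\hat Y_i-Y_i)^2=O_{\mathrm P}(\log n) \tag{A.5}$$
for a standard normal sample. The exact order is $\log\log n$ (de Wet and Venter, 1972).

**Step I: rank distance covariance.** We show, for any $d\ge2$, that its power tends to one if for some $j$
$$n\rho^2a_j^2\min\{1,\sigma_j^2n^{4/k}\}\ge cn^{\eta/2}. \tag{A.6}$$
Since some $a_j^2\ge1/d$, this settles the case $d\ge3$. It also gives the entry $\kappa^{1/5}$ in Table 1.

The statistic $n^{-1/2}\sum_iU_i^jY_i$ has mean $\sqrt n\,\rho a_jr_j$. By the Efron–Stein inequality, its variance is at most the sum of its expected conditional variances given the data and given the grid. Each of these is at most one by Remark 2.1. Proposition 3.4, (A.5) and the Cauchy–Schwarz inequality then show that $S=n^{-1/2}\sum_iU_i\hat Y_i$ satisfies $|S|\ge cn^{\eta/4}$ whp.

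If $\sum_ic_i=0$ and $|s_i|\le B$, then
$$-\sum_{i,l}c_ic_l|s_i-s_l|=2\int_{-B}^B\Big(\sum_ic_i\mathbf 1\{s_i>t\}\Big)^2dt\ge\frac1B\Big(\sum_ic_is_i\Big)^2 .$$
Averaging over projections gives the same inequality for vectors, up to a constant.

Let $A_1,A_2$ be the negatives of the doubly centered distance matrices of the $U_i$ and the $\hat Y_i$. Whp, each dominates $c/\sqrt{\log n}$ times the corresponding centered Gram matrix. Hence
$$n\mathcal V_n^2=n^{-1}\operatorname{tr}(A_1A_2)\ge c|S|^2/\log n\to\infty .$$
The null mean of $n\mathcal V_n^2$ given the grid is $\operatorname{tr}A_1\operatorname{tr}A_2/(n(n-1))=O_{\mathrm P}(1)$. The critical value is therefore $O_{\mathrm P}(1)$, and the claim follows.

**Step II: a second test for $d=2$.** Choose orthonormal coordinates $(v,w)$ and a threshold, and index the grid so that $v_1<\dots<v_n$. Let $\mathcal I$ be the set of even $i\in[n/4,3n/4]$ for which $v_{i+1}-v_i$ is at most the threshold. Define $\beta\in\mathbb R^n$ by
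$$\beta_{i+1}=-\beta_i=\operatorname{sign}(w_{i+1}-w_i),\qquad i\in\mathcal I,$$
with zeros elsewhere. Write $[j]$ for the observation assigned to grid point $j$, and put
$$T=\max_{\beta\ne0}\Big|\sum_j\beta_j\hat Y_{[j]}\Big|\Big/|\beta|,$$
where the maximum is over all such coordinates and thresholds.

The order of the $v_j$, the order of their gaps and the signs above are determined by the signs of $O(n^4)$ linear forms in the first axis. So only polynomially many vectors $\beta$ occur. Under the null we may take $Y$ standard normal, and a union bound with (A.5) shows that the critical value of $T$ is $O(\sqrt{\log n})$.

Our test rejects if either $T$ or rank distance covariance rejects at level $\alpha/2$.

**Step III: power for $d=2$.** Put $\sigma=\sigma_2$ and $q=n^2\sigma$. The hypothesis gives $n\rho^2\min\{1,q\}\ge n^\eta$. If $|a_1|\ge1/2$ or $q\ge n^{-\eta/4}$, then (A.6) holds. Assume therefore that $|a_2|\ge1/2$ and $q<n^{-\eta/4}$.

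Use the principal axes and the threshold $\lambda/n$, where $\lambda=q/\log^2n$. Index the sample so that $x_1<\dots<x_n$. The $z_i$ and $w_i$ are i.i.d. standard normal and independent of the first coordinates. Whp all coordinates are at most $B=2\sqrt{\log n}$ in absolute value.

By the representation of uniform spacings, there are independent standard exponential variables $E_i,E_i'$ such that whp, for all $i\in[n/4-1,3n/4+1]$,
$$E_i\le n(v_{i+1}-v_i)\le5E_i,\qquad E_i'\le n(x_{i+1}-x_i)\le5E_i'\le C\log n .$$
Since $n\lambda\to\infty$, we have $\#\mathcal I\ge cn\lambda$ whp.

Call $i$ a *cut* if $(x_{i+1}-x_i)(v_{i+1}-v_i)>4\sigma B^2$. At a cut, the optimal matching maps $\{1,\dots,i\}$ onto itself. Otherwise two matches would cross the cut in opposite directions, and exchanging them would be an improvement.

Call $i\in\mathcal I$ *good* if $i-1$ and $i+1$ are cuts. An index of $\mathcal I$ that is not good has $E_i\le\lambda$, and one of $E_{i\pm1},E'_{i\pm1}$ is at most $2B\sqrt q$. The number of such indices is $O_{\mathrm P}(n\lambda B\sqrt q)=o_{\mathrm P}(\#\mathcal I/B)$.

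For good $i$, observations $i,i+1$ are matched to grid points $i,i+1$ in some order. Their contribution to $\sum_j\beta_jz_{[j]}$ is $\pm|z_{i+1}-z_i|$. Since $(x_{i+1}-x_i)(v_{i+1}-v_i)\le C\sigma/\log n$, the sign is positive unless $|z_{i+1}-z_i||w_{i+1}-w_i|\le C/\log n$.

Given the first coordinates, these differences are i.i.d. over $i\in\mathcal I$, and $\mathrm E|z_{i+1}-z_i|=2/\sqrt\pi>1$. Indices that are not good contribute $O(B)$ each. By Chebyshev's inequality, whp
$$\sum_j\beta_jz_{[j]}\ge\#\mathcal I,\qquad\text{while}\qquad\sum_j\beta_jx_{[j]}=o_{\mathrm P}(\#\mathcal I).$$

The noise $\xi$ is independent of the matching and of $\beta$. With (A.5), we obtain
$$T\ge c\rho\sqrt{n\lambda}-O_{\mathrm P}(\sqrt{\log n})\ge n^{\eta/3}\quad\text{whp}.$$
This proves Theorem 4.1(ii). Corollary 4.1 follows by substituting $n=\lfloor\kappa^t\rfloor$ into $N_d$. ∎

#### A.2.3 Proof of Theorem 4.3

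Apply Lemma A.2 with $\ell=(0,\dots,0,1)$, so that only $z_1$ is resampled. The component of $U'-U$ orthogonal to $e$ has mean length at most $2k\sqrt\epsilon$. Average over a uniformly random $e$. The cap estimate of Section A.2.1 gives, for all $t,M>0$,
$$\mathrm P(|U'-U|>t)\le2k/M+Cn(M\sqrt\epsilon/t)^k .$$
Since $n\epsilon^{k/2}\to0$, we can choose $e_n$ so that $U'-U\to0$ in probability. The map $\mathbf J$ is continuous almost everywhere and the scores are uniformly integrable, so $\mathrm E|\mathbf J(U')-\mathbf J(U)|\to0$.

Let $\mathsf h$ embed Euclidean space in a Hilbert space, with $\mathsf h(0)=0$ and $\|\mathsf h(x)-\mathsf h(x')\|^2=2|x-x'|$. Distance covariance is the norm of the cross-covariance of the embedded variables (Lyons, 2013). Let $F_i$ be $\mathsf h(\mathbf J(U_i))$ minus its average over the grid.

As $U'$ is independent of $z_1$, we have $\|\mathrm E[F_1z_1]\|^2\le2\mathrm E|\mathbf J(U')-\mathbf J(U)|\to0$. Remark 2.1 bounds the variance of $n^{-1}\sum_iF_iz_i$ by $O(1/n)$. Hence
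$$n^{-1}\sum_iF_iz_i\to0\quad\text{in probability}. \tag{A.7}$$

Work under $P_{e_n,\kappa,0}$. The variables $D_i=\mathsf h(\hat Y_i)-\mathsf h(Y_i)$ are exchangeable and independent of the $F_i$, which sum to zero. Thus
$$\mathrm E\Big\|n^{-1/2}\sum_iF_i\otimes D_i\Big\|^2\le\frac n{n-1}\,\mathrm E\|F_1\|^2\,\mathrm E\|D_1\|^2\to0 .$$
So $n\mathcal V_n^2=\|W_n\|^2+o_{\mathrm P}(1)$, where $W_n=n^{-1/2}\sum_iF_i\otimes(\mathsf h(Y_i)-\mathrm E\mathsf h(Y))$. The log-likelihood ratio of the alternative is $\delta_0n^{-1/2}\sum_iz_iY_i-\delta_0^2/2+o_{\mathrm P}(1)$.

Given the $X_i$, both sums have independent terms and satisfy Lindeberg's condition. By the assumptions on the grids, the covariance operator of $W_n$ converges in trace norm to a nonzero limit. By (A.7), the cross-covariance vanishes. The two sums therefore have independent Gaussian limits.

By Le Cam's third lemma, $n\mathcal V_n^2$ has the same continuous limit law under the alternative as under the null. ∎

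#### A.2.4 Proof of Proposition 4.1

Write $t=(t',t_d)$, with $e$ as the last axis. For $\rho\le1/2$, the joint characteristic function at $(t,s)$ differs from the product of the marginal ones by at most
$$\rho\epsilon|t_ds|\exp\{-(|t'|^2+\epsilon^2t_d^2+s^2)/4\}.$$
Integrate the square against $|t|^{-d-1}s^{-2}$. This bounds the squared population distance covariance $\mathcal V^2$ by $C\rho^2\log\kappa/\kappa=o(1/n)$.

Let $X^0$ be the projection of $X$ orthogonal to $e$. It is independent of $Y$, and the law of $(X^0,Y)$ does not depend on $\kappa$ or $\rho$. The variable $D=\mathsf h(X)-\mathsf h(X^0)$ has $\|D\|^2=2\epsilon|z|$, and its covariance with $\mathsf h(Y)$ has norm $\mathcal V$.

The corresponding sample covariance, multiplied by $\sqrt n$, therefore has norm at most $\sqrt n\,\mathcal V+O_{\mathrm P}(\sqrt\epsilon)=o_{\mathrm P}(1)$. Under both laws, $n\mathcal V_n^2$ thus has the same limit as the statistic computed from $(X^0,Y)$. That limit is a nondegenerate Gaussian quadratic form (Székely, Rizzo and Bakirov, 2007). ∎
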